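# A Short Proof of the Scaled Predictor Envelope Limit Theorem and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Su (2016) stated that, with normal data, the scaled predictor envelope (SPE) estimator has a normal limit whose covariance splits into two explicit terms and is no larger than that of ordinary least squares (OLS). We give a short proof based on a scalar formula for the profile likelihood and the Pythagorean theorem. The printed statement needs two amendments: one matrix must be corrected when predictors are scaled in groups, and exceptional parameter values must be excluded. With the corrected matrix, we prove that the asserted limit holds if and only if the model satisfies a tangency condition at the true value. We verify the condition for almost every parameter value, in all dimensions and for all groupings. Two examples show that neither amendment can be dropped.

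**Keywords:** Asymptotic efficiency, Envelope model, Overparameterization, Partial least squares, Tangent cone.

## 1. Introduction

Our data are $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$, where

$$Y=\mu_Y+\beta^T(X-\mu_X)+\varepsilon. \tag{1}$$

Here $X$ has mean $\mu_X$ and covariance $\Sigma_X>0$, and $\varepsilon$ is independent of $X$ with mean $0$ and covariance $\Sigma_{Y|X}>0$. All dimensions stay fixed as $n\to\infty$. We write $\hat\beta_{\rm ols}$ for the OLS estimator, and $S_X$ and $S_{Y|X}$ for the sample covariances of the predictors and the OLS residuals, with divisor $n$. The projection onto ${\rm span}(B)$ in the $J$ inner product is $P_{B(J)}=B(B^TJB)^\dagger B^TJ$, and $Q_{B(J)}=I-P_{B(J)}$.

### 1.1. Scaled envelopes

Envelope models (Cook et al., 2010) gain efficiency by confining regression coefficients to a reducing subspace of a covariance matrix. Cook et al. (2013) applied the idea to $\Sigma_X$ and linked it to partial least squares. Because reducing subspaces depend on the units of measurement, Cook and Su (2013) added scale parameters for the responses, and Cook and Su (2016) did so for the predictors. The main theorem of the latter article, its Proposition 2.1, gives the limiting distribution of the SPE estimator and compares it with OLS. That theorem is our subject.

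### 1.2. Limit theory for constrained estimators

The constituent parameters of an SPE model need not be identified. Envelope articles customarily handle this through Proposition 4.1 of Shapiro (1986) on overparameterized discrepancy functions; see Cook et al. (2013) and the account in Osumi et al. (2026). Cook and Su (2016) placed their proof in a supplement that we have not consulted, so our comparisons are with this customary route.

A second route replaces the model by its tangent cone and projects a normal vector onto the cone. The idea is due to Chernoff (1954), and general versions were given by Geyer (1994) and van der Vaart (1998, Theorem 7.12). Drton (2009) developed it for semi-algebraic models, including their singular points and their smoothness almost everywhere. This is the work closest to ours, and we borrow its projection idea. Writing a normal likelihood in terms of relative eigenvalues is also classical (Swain, 1975).

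Our contribution is a proof for the SPE model that needs neither general theory. One formula for the profile likelihood gives consistency, the $\sqrt n$ rate and a nearest-point inequality together. That inequality yields both the limit theorem and its converse. No matrix Hessian is computed, no rank is assumed constant, and the estimated scales and subspace need not converge. The only limit theorem imported is the classical one for OLS.

Section 2 states the results, and Section 3 shows why the printed theorem cannot be proved verbatim. All remaining proofs are in the Supplement below, whose Section A proves the main theorem.

## 2. Scaled Predictor Envelopes

### 2.1. Formulation

Divide the predictors into $q$ groups, and let $R_0,\dots,R_{q-1}$ be the diagonal 0–1 matrices that select them. Put $\Lambda=R_0+\sum_{j\ge1}\lambda_jR_j$ with $\lambda_j>0$. The SPE model of dimension $u$ is (1) with

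$$\beta=\Lambda^{-1}\beta_o,\quad \Sigma_X=\Lambda\Sigma_o\Lambda,\qquad \beta_o=\Gamma\eta,\quad \Sigma_o=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{2}$$

where $\Gamma\in\mathbb R^{p\times u}$, $(\Gamma,\Gamma_0)$ is orthogonal, $\eta\in\mathbb R^{u\times r}$ and $\Omega,\Omega_0>0$. We identify the pair $\theta=(\beta,\Sigma_X)$ with the vector stacking ${\rm vec}(\beta)$ on ${\rm vech}(\Sigma_X)$. Let $\mathcal M$ be the set of all pairs of the form (2).

We use the coordinates of Cook et al. (2016). Fix an orthogonal matrix $(U,U_0)$ with $U^T\Gamma$ square and nonsingular. Then ${\rm span}(\Gamma)$ and its orthogonal complement have bases $U+U_0A$ and $U_0-UA^T$ for a unique matrix $A$. Insert these bases in (2), absorbing the changes of basis into $\eta,\Omega,\Omega_0$. This gives

$$\theta=h(\phi),\qquad \phi=(\lambda_1,\dots,\lambda_{q-1},A,\eta,\Omega,\Omega_0),$$

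where $h$ is a smooth rational map on an open set $\Phi$. The chart omits only a null set of subspaces, and $h(\Phi)$ is a dense subset of $\mathcal M$.

Let $H$ be the Jacobian of $h$ at the true $\phi$. Its column space $\mathcal T$ does not depend on the chart. The *tangency condition* is

$${\rm dist}(t-\theta,\mathcal T)=o(\|t-\theta\|)\quad\text{as } t\to\theta \text{ in }\mathcal M. \tag{T}$$

It says that $H$ accounts for every direction in which the model leaves $\theta$. The choice of norm is immaterial.

### 2.2. Estimation

The SPE estimator maximizes the normal likelihood subject to (2). Since a maximum need not be attained, we let $\hat\theta\in\mathcal M$ be any estimator whose profile log likelihood is within $o_p(1)$ of the supremum over $\mathcal M$. This includes the exact maximizer whenever there is one. The OLS estimator is $\tilde\theta=(\hat\beta_{\rm ols},S_X)$.

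### 2.3. Asymptotic variance

Let $D$ be the matrix of the map $(b,\Sigma)\mapsto(\Lambda^{-1}b,\Lambda\Sigma\Lambda)$, and define $E_p$ by ${\rm vec}(\Sigma)=E_p{\rm vech}(\Sigma)$ for symmetric $\Sigma$. Set

$$J_o={\rm bdiag}\{\Sigma_{Y|X}^{-1}\otimes\Sigma_o,\ \tfrac12E_p^T(\Sigma_o^{-1}\otimes\Sigma_o^{-1})E_p\},\qquad J=D^{-T}J_oD^{-1}.$$

Thus $J$ is $J_o$ with $\Sigma_X$ in place of $\Sigma_o$. For normal data, the classical limit theorem for OLS reads

$$\sqrt n(\tilde\theta-\theta)\xrightarrow{d}N(0,J^{-1}),\qquad J^{-1}=DJ_o^{-1}D^T. \tag{3}$$

Let $H_o$ be the Jacobian of $(\beta_o,\Sigma_o)$ with respect to $(A,\eta,\Omega,\Omega_0)$. Only its column space matters below. Differentiating with respect to all entries of $\Gamma$, as Cook and Su do, gives the same space, because moving $\Gamma$ within its span amounts to changing $\eta$ and $\Omega$. Finally, let $K$ have columns

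$$K_j=(-R_j\beta_o,\ R_j\Sigma_o+\Sigma_oR_j),\qquad j=1,\dots,q-1, \tag{4}$$

and put $G=Q_{H_o(J_o)}K$.

**Proposition 2.1** *Assume (1) and (2) with $(X,Y)$ normal, and define*

$$V=DG(G^TJ_oG)^\dagger G^TD^T+DH_o(H_o^TJ_oH_o)^\dagger H_o^TD^T.$$

*(a) The matrix $DJ_o^{-1}D^T-V$ is positive semi-definite.*

*(b) We have $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V)$ if and only if (T) holds.*

The conclusion of Cook and Su is therefore obtained at every parameter value where it is true, and there SPE is asymptotically at least as efficient as OLS.

Formula (4) is their formula for $K$, provided the $j$th column of their matrix $L$ is read as ${\rm vec}(R_j)$. The printed $L$ keeps only the first coordinate of each group. The two readings coincide when the rescaled groups are singletons, in particular when $q=p$.

The next proposition verifies (T) without assuming that the scales are identified.

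**Proposition 2.2** *For every $p,r,u$ and every grouping, (T) holds for all $\phi\in\Phi$ outside a relatively closed set of Lebesgue measure zero. Outside that set, with normal data, the likelihood also attains its maximum with probability tending to one.*

### 2.4. Consistency

The same proof treats non-normal data, which Cook and Su considered in their Proposition 2.6. If $(X,Y)$ has finite fourth moments, the central limit theorem and the delta method give $\sqrt n(\tilde\theta-\theta)\xrightarrow{d}N(0,\Xi)$ for some $\Xi$.

**Corollary 2.3** *Assume (1) and (2) with finite fourth moments. Then $\hat\theta$ is $\sqrt n$-consistent at every parameter value. If (T) holds, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,P_{H(J)}\Xi P_{H(J)}^T)$.*

## 3. Examples

### 3.1. An exceptional parameter value

Take $p=q=2$, $u=1$, any $r$ and any $\eta\ne0$. Write $\Lambda={\rm diag}(1,\lambda)$ and $\Gamma=(\cos s,\sin s)^T$. The second row of $\beta$ and the off-diagonal entry of $\Sigma_X$ are

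$$\beta_2=\lambda^{-1}\eta\sin s,\qquad \sigma_{12}=\lambda(\Omega-\Omega_0)\sin s\cos s.$$

At $s=0$, $\Omega=1$ and $\Omega_0=\lambda^{-2}$, every $\lambda$ gives the same $\theta$, namely $\beta=(1,0)^T\eta$ and $\Sigma_X=I_2$. At this point only the derivatives of $\beta_2$ and $\sigma_{12}$ with respect to $s$ can be nonzero. Hence the $(\beta_2,\sigma_{12})$ coordinates of $\mathcal T$ form the line spanned by $(\eta,\lambda^2-1)$.

Different values of $\lambda$ give different lines. Varying $s$ at one value of $\lambda$ therefore gives a curve in $\mathcal M$ that violates (T) for every other value. The failure of the unrestricted theorem can also be seen directly. Since ${\rm span}(V)=\mathcal T$, it would assign $\hat\sigma_{12}$ asymptotic variance zero when $\lambda=1$ and positive asymptotic variance when $\lambda=2$, for the same distribution of the data.

### 3.2. Grouped scales

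Take $p=3$, $u=1$, groups $\{1\}$ and $\{2,3\}$, $\Lambda=\Sigma_o=I_3$, $\eta\ne0$ and $\Gamma=(1,1,1)^T/\sqrt3$. Differentiating $\Gamma_0^T\Sigma_o\Gamma=0$ and $\Gamma_0^T\Gamma=0$ shows that the linear map $(b,\Sigma)\mapsto\Gamma_0^T\Sigma\Gamma$ vanishes on ${\rm span}(H_o)$.

This map sends $K_1$ to $2\Gamma_0^T(0,1,1)^T/\sqrt3$, and it sends the column built from the printed $L$ to $2\Gamma_0^T(0,1,0)^T/\sqrt3$. These images are linearly independent. So the column space of the printed covariance omits $K_1$, which is the velocity of the curve in $\mathcal M$ obtained by varying $\lambda_1$. By the necessity argument in Section A, no limit of $\sqrt n(\hat\theta-\theta)$ can be concentrated on that column space.

## 4. Discussion

Under (T), the SPE estimation error is to first order the projection of the OLS error onto $\mathcal T$. The two terms of $V$ come from two orthogonal parts of $\mathcal T$, and the efficiency gain is the variance of the discarded component. The split is due to Cook and Su (2013, 2016), and the use of a projection to compare efficiencies appears in Cook et al. (2010).

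The proof of Proposition 2.1 uses the form (2) only to compute $\mathcal T$, so the argument applies to other smoothly parameterized restrictions on $(\beta,\Sigma_X)$. The limits are pointwise, and we make no claim of uniformity near the exceptional set.

## References

Beecken, M., Mittmann, J. and Saxena, N. (2013). Algebraic Independence and Blackbox Identity Testing. *Information and Computation* **222**, 2–19. Numbering as in arXiv:1102.2789.

Chernoff, H. (1954). On the Distribution of the Likelihood Ratio. *Annals of Mathematical Statistics* **25**, 573–578.

Cook, R. D., Forzani, L. and Su, Z. (2016). A Note on Fast Envelope Estimation. *Journal of Multivariate Analysis* **150**, 42–54.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and Partial Least Squares Regression. *Journal of the Royal Statistical Society: Series B* **75**, 851–877.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope Models for Parsimonious and Efficient Multivariate Linear Regression. *Statistica Sinica* **20**, 927–1010.

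Cook, R. D. and Su, Z. (2013). Scaled Envelopes: Scale-Invariant and Efficient Estimation in Multivariate Linear Regression. *Biometrika* **100**, 939–954.

Cook, R. D. and Su, Z. (2016). Scaled Predictor Envelopes and Partial Least-Squares Regression. *Technometrics* **58**, 155–165. Statements and formulas are cited from the manuscript of September 25, 2015.

Drton, M. (2009). Likelihood Ratio Tests and Singularities. *Annals of Statistics* **37**, 979–1012.

Geyer, C. J. (1994). On the Asymptotics of Constrained M-Estimation. *Annals of Statistics* **22**, 1993–2010.

Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise Predictor Envelope Models for Multivariate Linear Regression. arXiv:2608.24371.

Shapiro, A. (1986). Asymptotic Theory of Overparameterized Structural Models. *Journal of the American Statistical Association* **81**, 142–149.

Swain, A. J. (1975). A Class of Factor Analysis Estimation Procedures with Common Asymptotic Sampling Properties. *Psychometrika* **40**, 315–335.

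van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

## Supplement

We use the inner product $\langle x,y\rangle=x^TJy$ and its norm, and abbreviate

$$P=P_{H(J)},\quad Q=I-P,\quad Z_n=\sqrt n(\tilde\theta-\theta),\quad W_n=\sqrt n(\hat\theta-\theta).$$

### A. Proof of Proposition 2.1 and Corollary 2.3

**Lemma A.1** *Assume (1) and (2) with finite fourth moments. Then $W_n=O_p(1)$. Moreover, if $v_n=O_p(1)$ and $\theta+v_n/\sqrt n\in\mathcal M$ with probability tending to one, then*

$$\|Z_n-W_n\|^2\le\|Z_n-v_n\|^2+o_p(1). \tag{5}$$

*Proof.* Fix a candidate $t=(b,\Sigma)$ and put $\Delta=b-\hat\beta_{\rm ols}$. The likelihood is maximized over the means by the sample means, and over the error covariance by $S_{Y|X}+\Delta^TS_X\Delta$. Up to an additive term free of $t$, the profile log likelihood is therefore $-nF_n(t)/2$, where

$$
\begin{aligned}
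F_n(t)&=\log|I_r+S_{Y|X}^{-1}\Delta^TS_X\Delta|+\log|S_X^{-1}\Sigma|+{\rm tr}(\Sigma^{-1}S_X)-p\\
&=\sum_i\log(1+a_i^2)+\sum_j\Big\{\log(1+c_j)-\frac{c_j}{1+c_j}\Big\}.
\end{aligned}\tag{6}
$$

Here the $a_i$ are the singular values of $S_X^{1/2}\Delta S_{Y|X}^{-1/2}$, and the $c_j>-1$ are the eigenvalues of $S_X^{-1/2}(\Sigma-S_X)S_X^{-1/2}$.

The sum $\sum a_i^2+\frac12\sum c_j^2$ is a quadratic form in $t-\tilde\theta$. Its matrix is $J$ with $S_X$ and $S_{Y|X}$ replacing their limits. Hence, uniformly in $t$,

$$\sum_i a_i^2+\tfrac12\sum_j c_j^2=\{1+o_p(1)\}\|t-\tilde\theta\|^2. \tag{7}$$

Each summand in (6) vanishes at zero and strictly increases as its argument moves away from zero. Near zero the summands are asymptotic to $a_i^2$ and $c_j^2/2$. So for any random sequence $t_n$, the statements $F_n(t_n)=o_p(1)$ and $t_n-\tilde\theta=o_p(1)$ are equivalent, and either implies

$$F_n(t_n)=\{1+o_p(1)\}\|t_n-\tilde\theta\|^2. \tag{8}$$

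Since $Z_n=O_p(1)$, applying (8) at $\theta$ gives $nF_n(\hat\theta)\le nF_n(\theta)+o_p(1)=O_p(1)$. Thus (8) applies at $\hat\theta$, and gives $W_n=O_p(1)$. Now (5) follows by applying (8) to both sides of $nF_n(\hat\theta)\le nF_n(\theta+v_n/\sqrt n)+o_p(1)$. ∎

*Proof of Proposition 2.1.*

**The covariance.** Differentiating (2) gives $\partial\theta/\partial\log\lambda_j=DK_j$, so

$$\mathcal T={\rm span}(DK,DH_o)={\rm span}(DG)\oplus{\rm span}(DH_o).$$

The sum is orthogonal because $D^TJD=J_o$ and $G^TJ_oH_o=0$. Therefore $P=P_{DG(J)}+P_{DH_o(J)}$, and multiplying by $J^{-1}$ gives $PJ^{-1}=V$. This matrix is symmetric and $P^2=P$, so

$$V=PJ^{-1}P^T,\qquad J^{-1}-V=QJ^{-1}Q^T\ge0.$$

This proves (a), and shows that ${\rm span}(V)=\mathcal T$.

**Sufficiency.** Because $h$ is differentiable and $PZ_n\in{\rm span}(H)$,

$$v_n=\sqrt n\,\{h(\phi+H^\dagger PZ_n/\sqrt n)-\theta\}=PZ_n+o_p(1).$$

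With this choice the right side of (5) is $\|QZ_n\|^2+o_p(1)$. The left side equals

$$\|QZ_n\|^2+\|PZ_n-W_n\|^2-2\langle QZ_n,QW_n\rangle.$$

Condition (T) and $W_n=O_p(1)$ give $QW_n=o_p(1)$. Cancelling $\|QZ_n\|^2$ leaves

$$W_n=PZ_n+o_p(1), \tag{9}$$

and (3) gives the limit $N(0,V)$.

**Necessity.** Suppose $W_n$ has a limiting distribution concentrated on a subspace $\mathcal U$, so that ${\rm dist}(W_n,\mathcal U)=o_p(1)$. Let $t_k\to\theta$ in $\mathcal M\setminus\{\theta\}$ with $(t_k-\theta)/\|t_k-\theta\|\to v$. We show that $v\in\mathcal U$.

Put $n_k=\lceil\|t_k-\theta\|^{-2}\rceil$, passing to a subsequence so that $n_k$ strictly increases. Then $\sqrt{n_k}(t_k-\theta)\to v$. Along $n=n_k$, inequality (5) gives $\|Z_n-W_n\|\le\|Z_n-v\|+o_p(1)$, and so

$${\rm dist}(v,\mathcal U)\le\|v-W_n\|+o_p(1)\le2\|Z_n-v\|+o_p(1).$$

By (3), $Z_n$ falls in any fixed ball about $v$ with positive limiting probability. Hence ${\rm dist}(v,\mathcal U)=0$.

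If the limit is $N(0,V)$, take $\mathcal U=\mathcal T$. Every such $v$ then lies in $\mathcal T$, which is (T) by compactness of the unit sphere. ∎

*Proof of Corollary 2.3.* Neither Lemma A.1 nor the derivation of (9) uses normality of the data. ∎

### B. Proof of Proposition 2.2

We use the standard least-degree argument for generic smoothness, together with Jacobi's criterion (Beecken et al., 2013, Theorem 6): *if the Jacobian of $k$ real polynomials $g_1,\dots,g_k$ has rank below $k$ everywhere, then $f(g_1,\dots,g_k)\equiv0$ for some nonzero polynomial $f$.*

Replacing $\eta$ by $|\Lambda|\eta$ is a diffeomorphism of $\Phi$ that makes $h$ polynomial. Let $d$ be the largest rank of its Jacobian on $\Phi$. All larger minors vanish on an open set, hence identically. Order the coordinates of $h$ so that the Jacobian of $\bar h=(h_1,\dots,h_d)$ has a $d\times d$ minor $m\not\equiv0$. In particular, $\bar h(\Phi)$ has nonempty interior.

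For each $j>d$, Jacobi's criterion gives a nonzero polynomial $f_j$ with $f_j(\bar h,h_j)\equiv0$. Choose one of least degree. It involves its last variable, since no nonzero polynomial vanishes on $\bar h(\Phi)$. Its derivative $f_j'$ in that variable is then nonzero and of lower degree, so $f_j'(\bar h,h_j)\not\equiv0$. Consequently

$$m\prod_{j>d}f_j'(\bar h,h_j)$$

is a nonzero polynomial in $\phi$, and its zero set is closed and null.

Take $\phi$ outside this set. By the implicit function theorem, the equations $f_j(t_1,\dots,t_d,t_j)=0$, $j>d$, define near $\theta$ a smooth graph over the first $d$ coordinates. They hold on $h(\Phi)$, and by density on all of $\mathcal M$. Also, since $m(\phi)\neq0$, the map $\bar h$ sends neighborhoods of $\phi$ onto neighborhoods of $\bar h(\phi)$. Thus $\mathcal M$ coincides with the graph near $\theta$. The tangent space of the graph contains $\mathcal T$ and has the same dimension $d$, so the two are equal. This proves (T).

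Finally, the intersection of $\mathcal M$ with a small closed ball about $\theta$ is compact, so $F_n$ attains a minimum there, of size at most $F_n(\theta)=o_p(1)$. By (6) and (7), with probability tending to one $F_n$ exceeds a fixed positive constant everywhere outside the ball. The minimum is then global. ∎
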